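# A square root bound for Smale's gamma on nonsingular complex hypersurfaces and an application to the radius of unicity in Newton's method

Claude

*Autonomous unpublished manuscript*

Point estimates for Newton's method give lower bounds for the distance between solutions. We determine how much they can lose. If a polynomial of degree $d$ in any number of variables defines a nonsingular complex hypersurface of reach $\tau>0$, then Smale's $\gamma$ is at most $\sqrt d/\tau$ at each zero. In no dimension can this bound be multiplied by a constant smaller than $0.9523\ldots$. For univariate polynomials with simple zeros, the worst ratio between the separation number and the smallest of Yakoubsohn's radii of unicity is asymptotic to $2.7477\ldots\sqrt d$. For systems the ratio is unbounded. When each equation defines a nonsingular complex hypersurface of positive reach, we bound the radius from below by the reaches and the angles, optimally up to a factor depending on the dimension.

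**Keywords:** Newton method, point estimate, separation number, reach, exclusion algorithm.

**AMS subject classification:** 65H10, 30C15, 32U05.

## 0. Introduction

Let $f\in\mathbb C[z_1,\ldots,z_n]$ have degree $d$ and let
$$V=\{z\in\mathbb C^n: f(z)=0\}.$$
We call $f$ nonsingular if $Df$ does not vanish on $V$. The Hermitian norm is written $\|\cdot\|$, and $\|D^kf(z)\|$ is the maximum of $|D^kf(z)v^k|$ over unit vectors $v$. By a theorem of Banach [2], this is also the norm of the multilinear form $D^kf(z)$. Smale's invariant [16] at $\zeta\in V$ is
$$\gamma(f,\zeta)=\max_{k\ge2}\left(\frac{\|D^kf(\zeta)\|}{k!\,\|Df(\zeta)\|}\right)^{1/(k-1)}.$$

Let $\rho(z)$ be the distance from $z$ to $V$. The *reach* $\tau$ of $V$ is the supremum of the numbers $r$ such that every $z$ with $\rho(z)<r$ has a unique nearest point in $V$. For $n=1$ we have $\tau=\operatorname{sep}(f)/2$, where the separation number $\operatorname{sep}(f)$ is the smallest distance between two complex zeros.

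For a system $P=(P_1,\ldots,P_n)$ of degree at most $d$ we also use the max-norm $\|\cdot\|_\infty$ and the associated matrix norm $|||\cdot|||$. At a simple solution $x^*$, Yakoubsohn [19] defines $l(x^*)$ as the positive root of
$$L(x^*,t)=1-\sum_{k=2}^dc_kt^{k-1},\qquad c_k=\sum_{|\alpha|=k}\frac1{\alpha!}\,\|DP(x^*)^{-1}\partial^\alpha P(x^*)\|_\infty .$$
We call it the *radius of unicity*: by [19, lemma 4.2], whose proof is valid over $\mathbb C$, every other solution $y^*$ satisfies $\|y^*-x^*\|_\infty\ge l(x^*)$. For $n=1$, let $l(f)$ be the minimum of $l(\zeta)$ over the complex zeros.

Our purpose is to measure how far this bound can be from the truth.

**Main theorem**

Let $d\ge2$ and $\delta=\pi/\sqrt{12}$, so that $\sqrt\delta=0.9523\ldots$.

(1) Let $f$ be nonsingular of degree $d$ in $n\ge1$ variables, and let $V$ have reach $\tau>0$. Then
$$\gamma(f,\zeta)\le\frac{\sqrt d}{\tau}\qquad\text{for all }\zeta\in V.$$

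(2) For each $n$, the supremum of $\tau\gamma(f,\zeta)$ over these $f$ and $\zeta$ is at least $\sqrt{\delta d}-O(\log d)$. For $n=1$ it is $\sqrt{\delta d}+O(\log d)$.

(3) For univariate polynomials of degree $d$ with simple zeros we have $l(f)\le\operatorname{sep}(f)\le4\sqrt d\;l(f)$, and
$$\sup_f\frac{\operatorname{sep}(f)}{l(f)}\sim\frac{2\sqrt{\delta d}}{\log2}=2.7477\ldots\sqrt d\qquad(d\to\infty).$$

(4) Let $P_1,\ldots,P_n$ be nonsingular of degree at most $d$, with complex hypersurfaces of reach at least $\tau>0$. Let $x^*$ be a simple solution, $N$ the matrix with rows $DP_i(x^*)/\|DP_i(x^*)\|$, and $\kappa=|||N^{-1}|||$. Then
$$l(x^*)\ge\frac{\tau}{2n^2\kappa\sqrt d}.$$
For all $n\ge2$, $\tau>0$ and $\kappa\ge3$, some real system satisfying these hypotheses has $l(x^*)\le C\tau/(\kappa\sqrt d)$, with $C$ an absolute constant.

We first describe where the question comes from. The constant $h_0=0.162434\ldots$ of the convergence test in [19] leaves little room, since the optimal threshold in Smale's criterion is $3-2\sqrt2=0.1715\ldots$ by Wang and Han [18]. The radii of [19] leave much more. They decide when an exclusion algorithm can hand over to Newton's method and which ball it can then discard. Example 4.3 of [19] compares $l(x^*)$ with the true separation numerically, and the ratio varies from about $1$ to about $27$.

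Later work has extended the lower bound. Dedieu [7] bounds the separation number of a system by means of $\gamma$. Cucker, Krick and Shub [6] and Bürgisser, Cucker and Lairez [5] do the same for the reach of a zero set of positive dimension, and La Valle and Tonelli-Cueto [14] show that the local reach is at least $1/(5\gamma)$. Part (1) is a converse to these results for complex hypersurfaces. There is no such converse for real zero sets or in higher codimension (remark 3.3 and examples 5.2, 5.3).

In one variable the usual converse is $\gamma\le(d-1)/\operatorname{sep}(f)$, and the usual convergence conditions are accordingly linear in $d$; see [17]. There the order $\sqrt d$ can be obtained by counting zeros by area, as is done for other purposes in [4,12], and our contribution is the exact constant. In several variables this argument breaks down. A line may be tangent to $V$, so its intersections with $V$ need not be separated, and a count by volume brings in the dimension. We know of no earlier bound of order $\sqrt d$ for $n\ge2$. For these $n$ we do not determine the best constant, which lies between $0.9523\ldots$ and $1$. We have not optimized the power of $n$ in part (4).

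The proof removes the singularity of $\log|f|$ by subtracting a function of $\rho$. Spreading the mass of a divisor over a neighbourhood is a device of interpolation theory: see Berndtsson and Ortega-Cerdà [3] and, for hypersurfaces, Ortega-Cerdà, Schuster and Varolin [15]. The point here is that a suitable choice gives a Laplacian between $0$ and $2/\tau^2$ on *every* complex line, tangent or not.

Section 1 contains three technical lemmas. Part (1) is proved in sections 2 and 3, parts (2) and (3) in section 4, and part (4) in section 5. Section 6 finds, in one variable, the order of the accuracy at which exclusion can stop.

## 1. Preliminary lemmas

The first lemma is a form of the Ahlfors–Beurling estimate [1] for the Cauchy transform.

**Lemma 1.1**

Let $w:\mathbb C\to\mathbb R$ have a locally Lipschitz gradient. Suppose that $0\le\Delta w\le2$ almost everywhere and that $w(t)\le d\log(1+|t|)+C$. Then $|\nabla w|\le\sqrt d$.

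*Proof*

A translation only changes $C$, so it is enough to work at $t=0$. The measure $\mu=\Delta w/2\pi$ has density between $0$ and $1/\pi$. On the disc $|t|<R$, the Poisson–Jensen formula reads
$$w(t)=H_R(t)+\int_{|s|<R}\log\left|\frac{R(t-s)}{R^2-\bar st}\right|d\mu(s),$$
where $H_R$ is harmonic, $H_R\le M_R:=d\log(1+R)+C$, and $H_R(0)\ge w(0)$.

At $t=0$ this gives $\mu(|s|<r)\log(R/r)\le M_R-w(0)$ for $r<R$. Hence the total mass of $\mu$ is at most $d$. Harnack's inequality for $M_R-H_R$ gives $|\nabla H_R(0)|\le2(M_R-w(0))/R$, which tends to $0$. The operator $2\partial/\partial t$, applied to the integral at $t=0$, gives $\int_{|s|<R}(-1/s+\bar s/R^2)\,d\mu$. Letting $R\to\infty$, we obtain for some real $\theta$
$$|\nabla w(0)|=\left|\int\frac{d\mu(s)}s\right|=\int\operatorname{Re}\frac{e^{i\theta}}s\,d\mu(s).$$
For $\lambda>0$, the set where $\operatorname{Re}(e^{i\theta}/s)>\lambda$ is a disc of radius $1/(2\lambda)$. Therefore
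$$|\nabla w(0)|\le\int_0^\infty\min\Big(d,\frac1{4\lambda^2}\Big)d\lambda=\sqrt d.\qquad\square$$

We write $\langle w\rangle_r$ for the mean of $w$ on the circle $|t|=r$.

**Lemma 1.2**

If a real function $w$ is Lipschitz with constant $A$ on $|t|\le r$, then
$$\langle e^w\rangle_r\le\exp\big(\langle w\rangle_r+A^2r^2/4\big).$$

*Proof*

By scaling, take $r=1$. Let $H=\langle w\rangle_1+\operatorname{Re}\sum_{k\ge1}a_kt^k$ be the harmonic function with the boundary values of $w$. Dirichlet's principle gives
$$\pi\sum k|a_k|^2=\int|\nabla H|^2\le\int|\nabla w|^2\le\pi A^2.$$
The first Lebedev–Milin inequality [8, section 5.1] states that $\sum|\beta_k|^2\le\exp\sum k|\alpha_k|^2$ whenever $\sum_{k\ge0}\beta_kt^k=\exp\sum_{k\ge1}\alpha_kt^k$. With $\alpha_k=a_k/2$ and Parseval's identity, it gives $\langle e^H\rangle_s\le\exp(\langle w\rangle_1+A^2/4)$ for $s<1$. Let $s\to1$. □

We shall use the function
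$$\varphi(r)=\log r+\frac{1-r^2}2\quad(0<r\le1),\qquad\varphi(r)=0\quad(r\ge1).$$
It is nondecreasing and concave. Its derivative is locally Lipschitz and satisfies $\varphi'(r)\le1/r$.

We also need Federer's criterion [9, theorem 4.18]. For nonsingular $f$ it says that $\tau\ge r$ if and only if
$$\frac{|Df(x)(y-x)|}{\|Df(x)\|}\le\frac{\|y-x\|^2}{2r}\qquad\text{for all }x,y\in V.\tag{1}$$
The expansion of $\rho^2$ below is classical in the theory of tubes [11]. We derive it because the exact coefficients matter.

**Lemma 1.3**

Let $f$ be nonsingular and $\tau>1$.

(1) On the set $\rho<\tau$, the nearest point $y(z)\in V$ and the function $\rho^2$ are real analytic.

(2) If $0<\rho(z)<1$ and $\|v\|=1$, the Laplacian of $t\in\mathbb C\mapsto\varphi(\rho(z+tv))$ at $t=0$ belongs to $[-2,0]$.

*Proof*

(1) Fix $z$ with $r=\rho(z)<\tau$. The vector $z-y(z)$ is normal to $V$, and a complex quadratic form can be diagonalized by a unitary substitution. So there are unitary affine coordinates in which $y(z)=0$, $z=(0,\ldots,0,r)$, and $V$ is locally the graph of
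$$g(\xi)=\frac12\sum_{j<n}a_j\xi_j^2+O(\|\xi\|^3),\qquad \xi\in\mathbb C^{n-1},\quad a_j\ge0.$$
Inequality (1) gives $a_j\le1/\tau$.

For $h=(h',h_n)$, the squared distance from $z+h$ to $(\xi,g(\xi))$ is, up to terms of order three in $(h,\xi)$,
$$|r+h_n|^2+\|h'-\xi\|^2-r\sum_{j<n}a_j\operatorname{Re}\xi_j^2 .$$
Its Hessian in $\xi$ is positive definite because $ra_j<1$. The nearest point is unique, hence continuous, so the implicit function theorem shows that it is real analytic.

(2) Minimizing separately in $\operatorname{Re}\xi_j$ and $\operatorname{Im}\xi_j$ gives
$$\rho(z+h)^2=|r+h_n|^2+\sum_{j<n}\left(\frac{ra_j(\operatorname{Im}h_j)^2}{1+ra_j}-\frac{ra_j(\operatorname{Re}h_j)^2}{1-ra_j}\right)+O(\|h\|^3).$$
Thus $q(t)=\rho(z+tv)^2$ satisfies, at $t=0$,
$$|\nabla q|^2=4r^2|v_n|^2,\qquad\Delta q=4|v_n|^2-4\sum_{j<n}\frac{r^2a_j^2}{1-r^2a_j^2}|v_j|^2.$$
Since $\varphi(\rho)=\frac12(\log q+1-q)$, we find
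$$\Delta\varphi(\rho)=\frac{1-r^2}{2r^2}\Delta q-\frac{|\nabla q|^2}{2r^4}=-2|v_n|^2-2\sum_{j<n}\frac{a_j^2-r^2a_j^2}{1-r^2a_j^2}|v_j|^2.$$
Each fraction in the last sum lies in $[0,1]$, because $a_j\le1$ and $r<1$. □

## 2. Regularization

In this section $f$ is nonsingular of degree $d$ and $\tau>1$. Outside $V$ we put
$$u=\log|f|-\varphi(\rho).$$

**Proposition 2.1**

(1) The function $u$ extends to $\mathbb C^n$ with a locally Lipschitz gradient, and $u=\log\|Df\|-\frac12$ on $V$.

(2) For all $z$ and all unit vectors $v$, the function $w(t)=u(z+tv)$ satisfies $0\le\Delta w\le2$ almost everywhere.

(3) The function $u$ is Lipschitz on $\mathbb C^n$ with constant $\sqrt d$.

*Proof*

(1) Let $\rho(z)<\tau$ and $y=y(z)$. The vector $z-y$ is a complex multiple of the unit normal $\nu=\overline{Df(y)}^{\,T}/\|Df(y)\|$. Integrating along the segment from $y$ to $z$ gives
$$|f(z)|=\rho(z)\,|G(z)|,\qquad G(z)=\int_0^1Df\big(y+\sigma(z-y)\big)\nu\,d\sigma.\tag{2}$$
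By lemma 1.3, $G$ is real analytic. It equals $\|Df\|$ on $V$, and by (2) it has no zero outside $V$. So on $\rho<1$ the function
$$u=\log|G|+\frac{\rho^2-1}2\tag{3}$$
is real analytic and takes the stated value on $V$.

On $0<\rho<\tau$ the function $\rho$ is real analytic, so $\nabla u$ is locally Lipschitz. On $\rho>1$ we have $u=\log|f|$. These three open sets cover $\mathbb C^n$.

(2) Away from $V$, the function $\log|f|$ is harmonic on complex lines. Lemma 1.3 therefore gives the bounds where $0<\rho<1$. They extend to $V$, because the second derivatives of $u$ are continuous there and $V$ has empty interior in $\mathbb C^n$. This also covers lines contained in $V$.

At the points of the line where $\rho\ge1$, the locally Lipschitz map $t\mapsto\nabla_t\varphi(\rho(z+tv))$ vanishes. Its derivative then vanishes at almost all of these points, and so does $\Delta w$.

(3) Where $\rho\ge1$ we have $u=\log|f|$. Where $\rho<1$, formulas (2) and (3) bound $e^{u(z)}$ by the maximum of $\|Df\|$ on the unit ball centered at $z$. Hence $u(z)\le d\log(1+\|z\|)+C$ everywhere. Lemma 1.1 now applies on every complex line, and any two points lie on such a line. □

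## 3. Estimate of gamma

We keep the hypotheses of section 2 and fix $\zeta\in V$. After a unitary affine change of coordinates and a multiplication of $f$ by a constant, we have $\zeta=0$ and
$$f(z)=z_n+f_2(z)+\cdots+f_d(z),$$
with $f_k$ homogeneous of degree $k$. In particular $u(0)=-\frac12$.

**Lemma 3.1**

For $\|v\|=1$ we have $|f_2(v)|\le\sqrt d$.

*Proof*

Write $z=(z',z_n)$. Near $0$, the set $V$ is a graph $z_n=g(z')$, and
$$f(z)=(z_n-g(z'))\big(1+\ell(z)+O(\|z\|^2)\big)$$
for a linear form $\ell$. If $g_2$ is the quadratic part of $g$, then $f_2=z_n\ell-g_2$. Inequality (1) gives $|g_2(z')|\le\|z'\|^2/2$.

Formula (2) also holds near $0$ for the function $z_n-g(z')$. Along the segment used there, its derivative is $(O(\|z\|),1)$, and the unit normal is $(O(\|z\|),1+O(\|z\|^2))$. Hence $|z_n-g(z')|=\rho(z)(1+O(\|z\|^2))$, and
$$u(z)=-\tfrac12+\operatorname{Re}\ell(z)+O(\|z\|^2).$$
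Proposition 2.1 gives $\|\ell\|\le\sqrt d$. With $a=|v_n|\le1$ we conclude that
$$|f_2(v)|\le a\sqrt d+\frac{1-a^2}2\le a\sqrt d+(1-a)\le\sqrt d.\qquad\square$$

**Lemma 3.2**

For $\|v\|=1$ and $3\le k\le d$ we have $|f_k(v)|^{1/(k-1)}\le0.85\sqrt d$.

*Proof*

Let $w(t)=u(tv)$ and $0<r\le1$. For $|t|=r$ we have $\rho(tv)\le r$, so
$$|f(tv)|\le e^{w(t)+\varphi(r)}=r\,e^{(1-r^2)/2}e^{w(t)}.$$
By proposition 2.1, $w-|t|^2/2$ is superharmonic, whence $\langle w\rangle_r\le(r^2-1)/2$. Cauchy's formula and lemma 1.2 with $A=\sqrt d$ give
$$|f_k(v)|\,r^k\le\langle|f(tv)|\rangle_r\le r\,e^{dr^2/4}.$$
Since $d\ge3$, we may take $r=\sqrt{3/d}$. Then $|f_k(v)|\le e^{3/4}(d/3)^{(k-1)/2}$. The lemma follows from $k-1\ge2$ and $e^{3/8}/\sqrt3<0.85$. □

Part (1) of the main theorem is now immediate. For $0<r<\tau$, the polynomial $f(rz)$ defines a hypersurface of reach greater than $1$, and its invariant at $\zeta/r$ is $r\gamma(f,\zeta)$. The two lemmas give $r\gamma(f,\zeta)\le\sqrt d$. Let $r\to\tau$. □

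**Remark 3.3**

Put $\gamma=\sup_{\zeta\in V}\gamma(f,\zeta)$ and, for $x,y\in V$, put $s=\|y-x\|$. The left side of (1) is at most $s$. By Taylor's formula it is also at most $\gamma s^2/(1-\gamma s)$ when $\gamma s<1$. So it is always at most $2\gamma s^2$. This is the familiar argument for the lower bound, and with part (1) it yields
$$\frac14\le\tau\gamma\le\sqrt d\qquad(d\ge2,\ \tau>0).$$
The upper bound needs the complex zeros. The polynomial $x(x-1)(x^2+\varepsilon^2)$ has the real zeros $0$ and $1$, while its invariant at $0$ is at least $1/\varepsilon$.

## 4. Optimality

Let $f$ be univariate with simple zeros. We normalize $\operatorname{sep}(f)=2$, that is $\tau=1$, and place the zero under study at $0$. Let $w_1,\ldots,w_{d-1}$ be the other zeros in order of increasing modulus, and put
$$F=\sum_j\frac1{w_j},\qquad\frac{f(z)}{f'(0)z}=\prod_j\Big(1-\frac z{w_j}\Big)=\sum_{k\ge0}b_kz^k.$$
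Then $b_1=-F$, and $l(0)$ is the positive solution of $\sum|b_k|t^k=2$.

**Lemma 4.1**

Let $S=\frac94\log d$. For $|z|=t\le1$ we have
$$\sum b_kz^k=e^{-Fz+E(z)}\quad\text{with}\quad|E(z)|\le St^2,$$
and
$$e^{|F|t-St^2}\le\sum|b_k|t^k\le e^{|F|t+St^2}.$$

*Proof*

The open unit discs centered at the zeros are disjoint, and $|w_j|\ge2$. Comparing areas gives $j+1\le(|w_j|+1)^2\le\frac94|w_j|^2$. Hence $\sum|w_j|^{-2}\le S$.

In the series $E(z)=-\sum_{k\ge2}\frac{z^k}k\sum_jw_j^{-k}$, the sum of the moduli of the terms is therefore at most $S\sum_{k\ge2}2^{2-k}t^k/k\le St^2$. Exponentiating term by term gives the upper bound. The lower bound follows by choosing $z$ with $-Fz=|F|t$. □

**Lemma 4.2**

(1) Uniformly in $f$, we have $|F|\le\sqrt{\delta d}+O(\log d)$.

(2) For each $d\ge2$ there is a real polynomial $g_d$ of degree $d$, normalized as above, for which $F\ge\frac12$ and $F\ge\sqrt{\delta d}-O(\log d)$.

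*Proof*

(1) After a rotation, $F\ge0$. Let $Z(\lambda)$ be the number of $j$ with $\operatorname{Re}(1/w_j)>\lambda$. Then $F\le\int_0^{1/2}Z(\lambda)\,d\lambda$.

The zeros counted by $Z(\lambda)$, together with $0$, lie in the closed disc with center and radius $1/(2\lambda)$. A theorem of Fejes Tóth [10, chapter III] states that a packing of two or more equal discs in a convex domain has density at most $\delta$. It follows that $Z(\lambda)\le\delta(1+1/(2\lambda))^2$. With $\lambda_0=\frac12\sqrt{\delta/d}$ we get
$$F\le d\lambda_0+\delta\int_{\lambda_0}^{1/2}\Big(\frac1{4\lambda^2}+\frac1\lambda+1\Big)d\lambda\le\sqrt{\delta d}+O(\log d).$$

(2) The lattice $2\mathbb Z+(1+i\sqrt3)\mathbb Z$ has minimal distance $2$, and a disc of radius $r\ge1$ contains $\delta r^2+O(r)$ of its points. Let $R=\max(0,\sqrt{d/\delta}-c)$, where the absolute constant $c$ is so large that the disc $|z-R|\le R$ contains at most $d$ lattice points. As zeros of $g_d$ take these points, completed by the smallest positive even integers not yet used.

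This set contains $0$ and $2$ and is symmetric about the real axis. All the $w_j$ have positive real part. So $F\ge\frac12$ and $F=\int_0^{1/2}Z(\lambda)\,d\lambda$. For large $d$ we have $Z(\lambda)\ge\delta r^2-O(r)$ with $r=\min(R,1/(2\lambda))$. Hence
$$F\ge\frac{\delta R^2-O(R)}{2R}+\int_{1/(2R)}^{1/2}\Big(\frac\delta{4\lambda^2}-O\Big(\frac1\lambda\Big)\Big)d\lambda=\delta R-O(\log R).\qquad\square$$

We deduce part (2) of the main theorem. In one variable, lemma 3.2, with the same passage to the limit $r\to\tau$ as before, gives
$$|F|\le\gamma(f,0)\le\max\big(|F|,\,0.85\sqrt d\big).$$
Since $0.85<\sqrt\delta$, lemma 4.2 settles the case $n=1$. In $n$ variables, the polynomial $g_d(z_1)$ has the same reach and the same invariant at $0$.

For part (3), the inequality $l(f)\le\operatorname{sep}(f)$ is [19, lemma 4.2]. Part (1) gives $|b_k|\le d^{k/2}$, so $l(0)\ge1/(2\sqrt d)=\operatorname{sep}(f)/(4\sqrt d)$.

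Now fix $a>0$ and let $t=a\log2/\sqrt{\delta d}$, so that $St^2\to0$. If $a<1$ and $d$ is large, lemmas 4.1 and 4.2 give $\sum|b_k|t^k<2$, hence $l(0)>t$, for every $f$ and every choice of the zero. If $a>1$ and $d$ is large, they give $l(0)<t$ for $g_d$. This is the asymptotic formula. □

## 5. Unicity and stability for systems

The convergence test of [19] at a point $x$ is
$$\frac1{k!}|||D^kP(x)|||\;|||DP(x)^{-1}|||^k\,\|P(x)\|_\infty^{k-1}\le h_0^{k-1},\qquad2\le k\le d,\tag{4}$$
where $\frac1{k!}|||D^kP(x)|||=\max_i\sum_{|\alpha|=k}|\partial^\alpha P_i(x)|/\alpha!$. In the next proposition we treat the angles separately from the individual equations, as Lairez does with his split gamma number [13].

**Proposition 5.1**

Under the hypotheses of part (4) of the main theorem, let $\Gamma=n^2\kappa\sqrt d/\tau$.

(1) We have $l(x^*)\ge1/(2\Gamma)$.

(2) The system $Q=DP(x^*)^{-1}P$, which has the same Newton iteration as $P$, satisfies (4) whenever $\|x-x^*\|_\infty\le0.078/\Gamma$.

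*Proof*

(1) Multiplying the equations by constants changes neither $l(x^*)$ nor $Q$. So we may suppose $DP(x^*)=N$. Part (1) of the main theorem gives $|\partial^\alpha P_i(x^*)|\le k!\,(\sqrt d/\tau)^{k-1}$ for $|\alpha|=k\ge2$. We also have $\sum_{|\alpha|=k}k!/\alpha!=n^k$, and $n\kappa\ge1$ because $|||N|||\le\sqrt n$. Consequently
$$c_k\le\kappa n^k(\sqrt d/\tau)^{k-1}\le\Gamma^{k-1},$$
and $L(x^*,1/(2\Gamma))>0$.

(2) This is the computation of [19, proposition 5.2]. The test is unchanged when $Q(x)$ is replaced by $\Gamma Q(x^*+x/\Gamma)$. So we may take $x^*=0$ and $c_k\le1$. With $t=\|x\|_\infty\le0.078$ and $\psi=1-4t+2t^2$, Taylor's formula gives
$$\|Q(x)\|_\infty\le\frac t{1-t},\qquad\frac{|||D^kQ(x)|||}{k!}\le\frac1{(1-t)^{k+1}},\qquad|||DQ(x)^{-1}|||\le\frac{(1-t)^2}\psi .$$
The left side of (4) is thus at most $t^{k-1}/\psi^k\le(t/\psi^2)^{k-1}$, and $t/\psi^2<0.16<h_0$. □

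The following example completes the proof of the main theorem.

**Example 5.2**

For $0<\varepsilon\le1$, consider
$$P=\big(g_d(x_1),\ x_1-\varepsilon x_2,\ x_3,\ldots,x_n\big),\qquad x^*=0.$$
The first hypersurface has reach $1$ and the others are hyperplanes. Here $\kappa=(1+\sqrt{1+\varepsilon^2})/\varepsilon$, which takes every value $\ge3$ and is at most $3/\varepsilon$. We have $c_2=F/\varepsilon$, so lemma 4.2 gives
$$l(0)\le\frac\varepsilon F\le\frac3{\kappa F}\le\frac C{\kappa\sqrt d}.$$
A dilation produces any other value of $\tau$.

The solutions of this system are at mutual distance at least $2/\varepsilon$. So for $n\ge2$, no function of $n$ and $d$ bounds the ratio of the separation to $l(x^*)$. The next example shows that the ratio can remain unbounded even in the best coordinates.

**Example 5.3**

For $\varepsilon>0$, consider the quadratic system
$$y-x^2=0,\qquad z-xy=0,\qquad xz-y^2+\varepsilon(z^2-14y^2+49y-36)=0.$$
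Its solutions are the six simple points $(a,a^2,a^3)$, $a=\pm1,\pm2,\pm3$. Its Jacobian determinant is $2x^3-3xy+z+O(\varepsilon)$. Let $A$ and $B$ be the solutions with parameters $a\ne b$. At the point $A+s(B-A)$ the determinant equals
$$s(1-s)(1-2s)(b-a)^3+O(\varepsilon),$$
so for small $\varepsilon$ it vanishes at some real $s=O(\varepsilon)$.

On the other hand, $DP$ is invertible at max-norm distance $t<l(A)/2$ from $A$, because
$$|||I-DP(A)^{-1}DP|||\le\sum kc_kt^{k-1}\le\sum c_k(2t)^{k-1}<1$$
there. Hence $l(A)\le O(\varepsilon)\|B-A\|_\infty$ for every pair of solutions. The values of $s$ do not depend on the coordinates, so the same bound holds after any linear change of variables.

## 6. Application to the exclusion algorithm

For $x\notin V$, the exclusion function $m(x)$ is the positive root of
$$|f(x)|-\sum_{k=1}^d\frac{\|D^kf(x)\|}{k!}t^k,$$
and $m=0$ on $V$. The classical estimates are $(2^{1/d}-1)\rho(x)\le m(x)\le\rho(x)$. Near a nonsingular hypersurface, the loss of a factor of order $d$ can be avoided.

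**Proposition 6.1**

Let $f$ be nonsingular of degree $d$, let $\tau>0$, and let $x\notin V$. Then
$$m(x)\ge\frac1{4A},\qquad A=\frac1{\rho(x)}+\frac{\sqrt d}\tau.$$

*Proof*

The properties of $\varphi$ give $\varphi(\rho(x+h))-\varphi(\rho(x))\le\|h\|/\rho(x)$. We combine this with proposition 2.1 for $f(rz)$ and let $r\to\tau$. The result is
$$|f(x+h)|\le|f(x)|\,e^{A\|h\|}\qquad\text{for all }h.$$
Cauchy's inequality at radius $k/A$ gives $\|D^kf(x)\|/k!\le|f(x)|(eA/k)^k$. It remains to note that
$$\sum_{k\ge1}\Big(\frac e{4k}\Big)^k\le\frac e4+\sum_{k\ge2}\Big(\frac e8\Big)^k<1.\qquad\square$$

The strategy described in [19] is to try the test (4) as soon as $m(x)\le\epsilon$. In one variable we can now give the exact order of the largest $\epsilon$ for which the attempt always succeeds.

**Corollary 6.2**

Let $f$ be univariate of degree $d\ge2$ with simple zeros. Every $x$ with
$$m(x)\le\frac1{120}\,\frac{\operatorname{sep}(f)}{\sqrt d}$$
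satisfies the test (4). For large $d$, the statement is false with $0.53$ in place of $1/120$.

*Proof*

The hypothesis reads $m(x)\le\tau/(60\sqrt d)$. By proposition 6.1,
$$\rho(x)\le\frac{\tau}{14\sqrt d}<\frac{0.078\,\tau}{\sqrt d}.$$
Apply proposition 5.1 with $n=\kappa=1$ at the nearest zero. In one variable, the test is the same for $f$ and for its nonzero constant multiples.

For the second assertion take $f=g_d$. By lemmas 4.1 and 4.2, the polynomials $Fg_d(z/F)/g_d'(0)$ converge locally uniformly to $ze^{-z}$, whose derivative vanishes at $1$. By Hurwitz's theorem, $g_d$ has a critical point $\theta\sim1/F$. The test fails at $\theta$, although
$$m(\theta)\le|\theta|\sim\frac{\operatorname{sep}(g_d)}{2\sqrt{\delta d}}=0.525\ldots\frac{\operatorname{sep}(g_d)}{\sqrt d}.\qquad\square$$
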